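# Soft Random Sampling: A Near-Tight Lower Bound for Data Selection on Large Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft random sampling (SRS) trains for $K$ epochs, each on a fresh random subset of $m$ out of $n$ samples. We ask how much can be gained by choosing and using the subsets more cleverly. We let a selector who knows every loss function choose them. The trainer may make any finite number of gradient queries on the current subset, and once per epoch it also receives the full gradient with error at most $\delta G$. For convex, $G$-Lipschitz, $L$-smooth losses in high dimension, any $\delta>0$ and $n\gtrsim mK\log^5K/\delta$, we prove that the worst-case error over a ball of radius $D$ is

$$\Omega\Big(\min\Big\{\frac{GD}{\sqrt{mK}\,\log^2K},\ \frac{LD^2}{mK^2\log^4K}\Big\}\Big).$$

Random subsets attain both terms, up to the logarithms and an additive $O((\delta+2^{-K/2})GD)$. For large $L$ and small $\delta$, plain SRS with one pass of SGD per subset is therefore optimal within a factor $O(\log^2K)$, although it uses no selector and no full gradient. The proof places the gradient noise on a binary tree that every method is forced to explore depth first.

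## 1 Introduction

Adaptive data selection reduces the cost of training by running each epoch on a small subset of the data. Coreset methods such as CRAIG [2], GRAD-MATCH [3] and ADACORE [4] scan the training set at a checkpoint and then look for a subset that imitates it. Soft random sampling (SRS) skips the scan and draws the subset uniformly at random. Cui et al. [1] give convergence rates for SRS, including a rate of order $1/K$ under the Polyak–Łojasiewicz (PL) condition, and find it competitive with GRAD-MATCH in experiments. Their analysis does not say whether a better method of this kind could converge faster.

Such a method has three resources that SRS leaves unused. It can choose the subset, it can train on the subset for as long as it likes, and it can use the full gradient from the scan to correct the subset's gradient.

There is a reason to expect a large gain from combining them. On convex Lipschitz losses, SRS with stochastic gradient descent (SGD) has error of order $GD/\sqrt{mK}$. On $L$-smooth losses, one full gradient per epoch allows the rate $LD^2/(mK^2)$ [6, 7]. Unlimited work on a sample lets the trainer smooth its loss to $L=G^2/\epsilon$ at a price of $\epsilon$ in accuracy. Together these facts suggest the rate $GD/(K\sqrt m)$ for all Lipschitz losses, which would beat SRS by a factor $\sqrt K$.

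We show that this gain is impossible when the data set and the dimension are large and the full gradient has any fixed positive error tolerance. For convex losses we prove a lower bound equal, up to logarithms in $K$, to the smaller of the two known rates. It holds for randomized methods with unrestricted memory and an omniscient selector. Since random subsets attain both rates up to small additive terms, selection can improve the worst case by at most logarithmic factors once those terms are negligible. We also obtain a lower bound of order $\sigma^2/(\mu mK\log^4K)$ for ill-conditioned problems that satisfy the smoothness, variance and PL assumptions of [1].

## 2 Related Work

Repeated random subsets are studied in [1] and by Okanovic et al. [5]. Both works give upper bounds and experiments.

Two classical arguments give lower bounds of order $GD/\sqrt N$ [11, 12]. In the first, $N$ counts gradient queries, so the bound is lost when the work on a subset is unlimited. In the second, $N$ counts samples and the hard losses can be taken linear, so a single accurate full gradient solves the problem. Woodworth and Srebro [13] give near-tight bounds for finite sums with gradient and proximal oracles, and their upper bounds use the smoothing idea described above. They charge for every component query, so a scan costs $n$. Woodworth et al. [14] treat parallel queries to stochastic gradient and proximal oracles. We know of no earlier bound of order $GD/\sqrt{mK}$, even up to logarithms, that survives both scans and unlimited joint training on each subset.

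Mixtures of full and sampled gradients are studied by Mahdavi et al. [9] and Jin et al. [8], who give upper bounds for smooth convex losses. Jiang et al. [10] give upper bounds in a related model of federated client selection.

Our construction uses several known devices. A maximum of hidden pieces with decreasing offsets goes back to [11], and we use random rotations as in [13] and local smoothing as in [17]. Spreading a weak signal over all components is the idea behind the non-convex lower bounds of Peng et al. [15]. Our norm terms play a role similar to the wall function of Bubeck et al. [16]. Summing noise along the paths of a binary tree is familiar from private counting [18]. The new step is to combine inherited noise with walls so that neither scans nor training can depart from a depth-first order.

## 3 Training with Data Selection

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be the sample losses, and write

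$$\mathcal L(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad \mathcal L^*_D=\min_{\|w\|\le D}\mathcal L(w).$$

We assume that **(A1)** every $f_i$ is convex with $L$-Lipschitz gradient, and **(A2)** $\|\nabla f_i(w)\|\le G$ for all $i$ and $w$. An *instance* consists of these losses and a fixed map $\bar g$ with

$$\|\bar g(w)-\nabla\mathcal L(w)\|\le\delta G\quad\text{for all }w. \tag{1}$$

A *selection method* consists of a selector and a trainer that interact as follows.

> **Algorithm 1: Training with arbitrary data selection**
>
> For $k=1,\dots,K$:
>
> 1. **Scan.** The trainer names a checkpoint $y_k$ and receives $\bar g(y_k)$. A pool of $P\ge0$ indices is then drawn uniformly and independently. The trainer receives these indices with the exact values $f_i(y_k)$ and gradients $\nabla f_i(y_k)$.
> 2. **Select.** The selector knows the instance and the history. It sends the trainer a subset $\mathcal V_k\subseteq[n]$ of size $m$ and a message of $B$ bits.
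> 3. **Train.** The trainer makes $Q$ adaptive queries $(i,w)$ with $i\in\mathcal V_k$. Each returns $f_i(w)$ and $\nabla f_i(w)$.
>
> The trainer outputs $\hat w$.

Both parties follow arbitrary measurable rules and may be randomized. The trainer remembers everything, and samples may be selected repeatedly. All queries and the output lie in a ball of some finite radius $\Lambda\ge D$ about the origin.

The selection rules of [2, 3, 4] fit step 2, with their weights sent in the message to any finite precision. The selector itself may use exact gradients and Hessians. SRS is the case in which $\mathcal V_k$ is uniform and the scan and the message are ignored.

## 4 Selection Dynamics

We now build the hard instance. It contains more than $K$ hidden directions, and the trainer will learn one per epoch. The analysis answers two questions:

- **Exposure.** Which hidden directions can affect the answer to a query?
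- **Coverage.** How many samples can be selected while a direction is exposed but not yet learned?

### 4.1 Construction

Let $h=\lceil\log_2(K+2)\rceil$ and $T=2^h-1$, so that $T\ge K+1$ and $2^h\le4K$. Take a complete binary tree with $h$ levels. Number its nodes $1,\dots,T$ in depth-first order: first a node, then its left subtree, then its right subtree.

Let $\pi(t)$ be the parent of $t$, with $\pi(1)=0$. Let $\mathcal A(t)$ consist of $t$ and its ancestors. Let $\mathcal R(t)$ consist of the right siblings of the left children in $\mathcal A(t)$. Equivalently, $\mathcal R(t)=\{u:\pi(u)<t<u\}$. Set

$$\theta=\frac1{10h},\qquad \gamma=2^{-h-2},\qquad b_t=t-\pi(t),\qquad a_t=\frac{\theta}{2\sqrt{mb_t}}. \tag{2}$$

Let $[U_1,\dots,U_T]$ be a uniformly random matrix with orthonormal columns, where $U_t\in\mathbb R^{d\times d_0}$. Independently, for each $t$, let $v_t,\xi_{1,t},\dots,\xi_{n,t}$ be uniformly random orthonormal vectors in $\mathbb R^{d_0}$. We call them the *frame* of node $t$. For $w\in\mathbb R^d$ write

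$$x_t=U_t^\top w,\qquad \omega_t=\theta a_t\|x_t\|.$$

Sample $i$ has one convex *piece* for each node:

$$\ell_{i,t}(w)=\big(a_t\langle v_t,x_t\rangle+\omega_t\big)+\sum_{s\in\mathcal A(t)}\big(\langle\xi_{i,s},x_s\rangle+\omega_s\big)+4\sum_{u\in\mathcal R(t)}\omega_u-\gamma t. \tag{3}$$

The signal $v_t$ occurs only in piece $t$, and only through the noisy vector

$$p_{i,t}=a_tv_t+\xi_{i,t}.$$

The noise $\xi_{i,t}$ is inherited by all descendants of $t$. Fitting the noise of a selected sample therefore lowers a whole subtree at once, and reveals nothing below its root. The last sum in (3) keeps a scan from skipping ahead to a later subtree.

Each piece is a sum of functions of orthogonal blocks. It is $1.1$-Lipschitz in each block of $\mathcal A(t)$ and $0.1$-Lipschitz in each block of $\mathcal R(t)$, so it is $G_0$-Lipschitz with $G_0=2\sqrt h$. With $\rho=\gamma/(8G_0^2)$, define for nonempty $J\subseteq[T]$

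$$f_i^J(w)=\min_{z}\Big\{\max_{t\in J}\ell_{i,t}(z)+\frac{\|z-w\|^2}{2\rho}\Big\},\qquad f_i=f_i^{[T]}. \tag{4}$$

By standard properties of the Moreau envelope, $f_i$ is convex, $G_0$-Lipschitz and $L_0$-smooth, with $L_0=1/\rho\le512hK$. It also satisfies

$$\max_t\ell_{i,t}-\gamma/16\le f_i\le\max_t\ell_{i,t}. \tag{5}$$

### 4.2 Exposure

For $0\le k\le K$, define

$$W_k=\{t:\pi(t)\le k\},\qquad \partial_k=W_k\setminus[k]=\{k+1\}\cup\mathcal R(k+1).$$

After the $k$th scan, we regard the nodes of $[k]$ as learned, those of $\partial_k$ as exposed, and all others as hidden. A point $w$ is *$k$-safe* if

$$\Big(\sum_{t\notin W_k}\|x_t\|^2\Big)^{1/2}\le\eta:=\frac{\gamma}{2G_0}
\qquad\text{and}\qquad
|\langle v_t,x_t\rangle|\le\theta\|x_t\|\ \text{ for all }t\in\partial_k. \tag{6}$$

Sample $i$ is *regular at $w$* if $|\langle\xi_{i,t},x_t\rangle|\le\omega_t$ for all $t$. Let $I(w)$ be the set of samples that are not regular at $w$.

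**Lemma 1.** *Let $w$ be $k$-safe. Then $f_i$ has the same value and gradient at $w$ as*

*(a) $f_i^{W_k}$, for every $i$;*

*(b) $f_i^{[k+1]}$, for every $i\notin I(w)$.*

The proof is in Appendix A.1. Thus training reaches only learned and exposed nodes, and scanning the regular samples reaches only one new node.

### 4.3 Coverage

Node $t$ belongs to $\partial_k$ exactly when $\pi(t)\le k<t$. The samples selected while it is exposed form the set

$$S_t=\bigcup_{k=\pi(t)}^{t-1}\mathcal V_k,\qquad |S_t|\le mb_t, \tag{7}$$

where $\mathcal V_0=\emptyset$. The strength $a_t$ is chosen so that $mb_t$ noisy vectors $p_{i,t}$ are too few to locate $v_t$.

The root and the left children have $b_t=1$, and there are $2^{h-1}$ of them. For $1\le j\le h-1$, there are $2^{h-j-1}$ right children whose subtree has $j$ levels, and each has $b_t=2^j$. Hence $\sum_tb_t=h2^{h-1}$, and

$$D_0^2:=\sum_ta_t^{-2}=200h^3m2^h\le800h^3mK. \tag{8}$$

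The point $w^\circ=-\sum_ta_t^{-1}U_tv_t$ has norm $D_0$. At this point $a_t\langle v_t,x_t\rangle=-1$, $\omega_t=\theta$, and all noise terms vanish. By (3) and (5),

$$\mathcal L(w^\circ)\le-1+5h\theta=-\tfrac12. \tag{9}$$

Finally, Bessel's inequality shows that at most $(\theta a_t)^{-2}$ samples violate regularity at node $t$. For every $w$ we therefore have

$$|I(w)|\le N_0:=D_0^2/\theta^2\le80000\,h^5mK. \tag{10}$$

These estimates explain the choice of tree. In a star, the average of $b_t$ is of order $K$, which inflates $D_0$. In a path, the inherited noise has norm of order $\sqrt K$, which inflates $G_0$. In a binary tree, both the average of $b_t$ and the depth are logarithmic.

## 5 Convergence

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $m,K\ge1$, $G,L,D>0$, $\delta\in(0,1]$, $h=\lceil\log_2(K+2)\rceil$ and*

$$n\ge Ch^5mK\Big(\frac1\delta+KP\Big). \tag{11}$$

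*For all finite $Q$, $B$ and $\Lambda$ there is a dimension $d$, polynomial in $n$, $B$, $\log Q$ and $\Lambda/D$, in which the following holds. For every selection method there is an instance satisfying A1, A2 and (1) on which, with probability at least $3/4$,*

$$\mathcal L(\hat w)-\mathcal L_D^*\ \ge\ c\,\min\Big\{\frac{GD}{h^2\sqrt{mK}},\ \frac{LD^2}{h^4mK^2}\Big\}. \tag{12}$$

The next theorem shows that random subsets nearly attain this bound. Its algorithms are known, and part (b) follows [6, 7]. We include a proof to account for SRS subsets and inexact scans.

**Theorem 2.** *Suppose that A1, A2 and (1) hold, $Q\ge2m$, and the subsets are drawn by SRS.*

*(a) Averaged projected SGD, with one shuffled pass per subset and no scans, satisfies*

$$\mathbb E\,\mathcal L(\hat w)-\mathcal L_D^*\le\frac{GD}{\sqrt{mK}}+\frac{4m}{n}GD.$$

*(b) An accelerated variance-reduced trainer that uses $\bar g$ once per epoch satisfies*

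$$\mathbb E\,\mathcal L(\hat w)-\mathcal L_D^*\le\frac{168\,LD^2}{mK^2}+\big(2^{-K/2}+2\delta\big)GD.$$

*Remark.* Condition (11) implies $m/n\le\delta$. The two theorems therefore determine the minimax error up to a factor $O(h^4)$ and an additive $O((\delta+2^{-K/2})GD)$. If $L\ge h^2\sqrt m\,K^{3/2}G/D$ and $\delta\le1/\sqrt{mK}$, then plain SRS is optimal within a factor $O(h^2)$.

The lower bound also applies under the assumptions of [1].

**Corollary 1.** *There are universal constants $c',C'>0$ with the following property. Let $\sigma,\mu>0$, let $L/\mu\ge C'h^4mK^2$, and suppose that (11) holds. In sufficiently high dimension, every selection method has an instance in which*

- *each loss is $L$-smooth and $\mu$-strongly convex, so that $\mathcal L$ satisfies the PL inequality with constant $\mu$;*
- *the gradient variance within every subset is at most $\sigma^2$, and the scan error is at most $\delta\sigma$;*
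- *with probability at least $3/4$,*

$$\mathcal L(\hat w)-\min_w\mathcal L(w)\ge\frac{c'\sigma^2}{\mu\,h^4mK}.$$

*Remark.* Under (11), the order $1/K$ given in [1] for the PL case cannot be improved beyond logarithms until $K$ reaches about $\sqrt{L/(\mu m)}$. Proofs are in Appendices A.2–A.4.

## 6 Discussion

Coreset methods usually spread the cost of a scan by keeping each subset for $R$ epochs. Over $E$ epochs, such a method is Algorithm 1 with $K=E/R$ and a larger $Q$. For large $L$, $n$ and $d$, its worst-case error is $\Omega(GD\sqrt{R/(mE)}/h^2)$. SRS can reselect in every epoch at no cost and achieves $O(GD/\sqrt{mE})$. In the worst case, careful selection thus recovers at most a logarithmic part of the factor $\sqrt R$ lost by reselecting rarely. The experiments in [1] point in the same direction.

The result has limits. It concerns data sets much larger than $mK$, whereas most experiments in [1] have $mK\ge n$, and it does not cover a warm start on the full data. The dimension is large compared with the message length, so the selector cannot simply transmit a minimizer. The proof also needs $\delta>0$, because $\bar g$ omits the few irregular samples. We do not know whether the first term of (12) persists when the trainer receives the exact full gradient, or the exact gradients of all $n$ samples, at each checkpoint. We also do not know whether any logarithmic loss is necessary.

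## 7 Conclusion

For convex losses on large, high-dimensional data sets, we bounded the combined value of omniscient selection, unlimited training on each subset and one nearly exact full gradient per epoch. Up to logarithms and the additive terms of Theorem 2, they achieve no more than the better of SGD and accelerated variance reduction, each run on the random subsets of SRS.

## A Appendix

### A.1 Proof of Lemma 1

Suppose that every piece outside $J$ lies at least $\gamma/2$ below some piece of $J$ at $w$. Since the pieces are $G_0$-Lipschitz, the maxima over $J$ and over $[T]$ agree within distance $\gamma/(4G_0)$ of $w$. For both maxima, the minimizer $z$ in (4) lies within distance $\rho G_0=\gamma/(8G_0)$ of $w$. The two minimizers therefore coincide, and so do the values and the gradients $(w-z)/\rho$. It remains to establish the margin $\gamma/2$ in each case.

**(a)** Let $u\notin W_k$, and let $t$ be the highest node of $\mathcal A(u)$ with $t>k$. Then $t\in\partial_k$, and $u$ is a proper descendant of $t$.

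We have $\mathcal A(t)\subseteq\mathcal A(u)$ and $\mathcal R(t)\subseteq\mathcal R(u)$. All additional nodes in $\mathcal A(u)$ and $\mathcal R(u)$ are proper descendants of $t$, so they lie outside $W_k$. Let $w'$ be $w$ with the blocks outside $W_k$ set to zero. By (3) and (6),

$$\ell_{i,t}(w')-\ell_{i,u}(w')=a_t\langle v_t,x_t\rangle+\omega_t+\gamma(u-t)\ge\gamma.$$

Piece $t$ involves only blocks in $W_k$, so $\ell_{i,t}(w)=\ell_{i,t}(w')$. Also $|\ell_{i,u}(w)-\ell_{i,u}(w')|\le G_0\eta=\gamma/2$. Hence $\ell_{i,t}(w)-\ell_{i,u}(w)\ge\gamma/2$.

**(b)** Let $t=k+1$ and $u\in\mathcal R(t)$. Then $\mathcal A(u)\setminus\{u\}\subseteq\mathcal A(t)$ and $\mathcal R(u)\subseteq\mathcal R(t)\setminus\{u\}$. Regularity and (6) give

$$0\le\langle\xi_{i,s},x_s\rangle+\omega_s\le2\omega_s\quad(s\in[T]),\qquad 0\le a_s\langle v_s,x_s\rangle+\omega_s\le2\omega_s\quad(s\in\partial_k).$$

Cancel the terms common to $\ell_{i,t}$ and $\ell_{i,u}$. Of the remaining nonnegative terms of $\ell_{i,t}$, keep only $4\omega_u$. This yields

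$$\ell_{i,t}(w)-\ell_{i,u}(w)\ge4\omega_u-2\omega_u-2\omega_u+\gamma(u-t)\ge\gamma.$$

So piece $k+1$ exceeds every other piece of $\partial_k$ by at least $\gamma$. By (a), it exceeds every piece outside $W_k$ by at least $\gamma/2$. ∎

### A.2 Proof of Theorem 1

**Scaling.** Take the losses (4) together with

$$\bar g(w)=\frac1n\sum_{i\notin I(w)}\nabla f_i(w).$$

For $C=640000$, conditions (10) and (11) give $N_0/n\le\delta$ and $KPN_0/n\le1/8$. In particular, $\bar g$ has error at most $\delta G_0$. We will show that, for every method whose points have norm at most $\Lambda_0=\Lambda D_0/D$,

$$\Pr\big[\mathcal L(\hat w)\ge-\tfrac14\big]\ge\tfrac34, \tag{13}$$

where the probability includes the random instance. By averaging, (13) then holds for some fixed instance, and by (9) the error on this event is at least $1/4$.

The rescaled losses $\lambda f_i(D_0w/D)$, with $\bar g$ rescaled accordingly and

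$$\lambda=\min\Big\{\frac{GD}{G_0D_0},\ \frac{LD^2}{L_0D_0^2}\Big\},$$

satisfy A1, A2 and (1), and the error becomes at least $\lambda/4$. By (8), $G_0D_0=O(h^2\sqrt{mK})$ and $L_0D_0^2=O(h^4mK^2)$. Thus (13) implies (12).

**Step 1: The censored run.** Modify the interaction by returning zeros for every pool index that lies in $I(y_k)$. Each pool is drawn after its checkpoint is fixed. By (10), this censored run differs from the true run with probability at most $KPN_0/n\le1/8$.

**Step 2: Reference runs.** Fix the trainer's random seed and the pool indices, which are independent of the instance. A *script* specifies, for each epoch $k$, a subset $\mathcal V_k$ of size $m$, a $B$-bit message and a set $I_k\subseteq[n]$. There are at most $2^{K(2n+B)}$ scripts. For each script, define a reference run of the trainer as follows.

- The subsets and messages are read from the script.
- Scan $k$ is answered as in the censored run, with $I_k$ in place of $I(y_k)$ and $f_i^{[k]}$ in place of $f_i$.
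- Training queries in epoch $k$ are answered with $f_i^{W_k}$.

For a fixed script, the sets $S_t$ in (7) are deterministic. Let $\mathcal F_k$ be the $\sigma$-algebra generated by

- the matrices $U_t$ with $t\in W_k$;
- the frames of the nodes $t\le k$;
- the vectors $p_{i,t}$ with $t\in\partial_k$ and $i\in S_t$.

These $\sigma$-algebras increase with $k$.

If $t\in W_k$, then $\mathcal A(t)\cup\mathcal R(t)\subseteq W_k$, and every proper ancestor of $t$ is at most $k$. If $t\in\partial_k$, then $\mathcal V_k\subseteq S_t$. By (3), $\mathcal F_k$ therefore determines $f_i^{[k]}$ for all $i$, and $f_i^{W_k}$ for all $i\in\mathcal V_k$.

It follows that, in the reference run, the training queries of epoch $k$ and the checkpoint $y_{k+1}$ are $\mathcal F_k$-measurable. We call them the points of *stage* $k$. The output is $\mathcal F_K$-measurable, and we assign it to stage $K$.

**Step 3: Reference runs are safe.** For $e$ uniform on the unit sphere of an $N$-dimensional subspace and a fixed vector $x$, we use the standard bound

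$$\Pr\big[|\langle e,x\rangle|>\tau\|x\|\big]\le2\exp(-N\tau^2/2). \tag{14}$$

Let $w$ be a point of stage $k$, and condition on $\mathcal F_k$.

Each column of each $U_t$ with $t\notin W_k$ is uniform on the unit sphere of a subspace of dimension at least $d-Td_0$. Apply (14) with $\tau=\eta/(\Lambda_0\sqrt{Td_0})$ to these columns. The first condition in (6) then fails with probability at most

$$\varepsilon_1=2Td_0\exp\Big(-\frac{(d-Td_0)\eta^2}{2Td_0\Lambda_0^2}\Big).$$

Now let $t\in\partial_k$ and $s=|S_t|$. The vector $x_t$ is fixed by the conditioning. The vectors $p_{i,t}$ with $i\in S_t$ have Gram matrix $\mathrm{Id}+a_t^2\mathbf 1\mathbf 1^\top$, and each has inner product $a_t$ with $v_t$. The projection of $v_t$ on their span therefore has squared norm

$$\frac{sa_t^2}{1+sa_t^2}\le mb_ta_t^2=\frac{\theta^2}4.$$

The remaining component of $v_t$ has norm at most one. By independence of the frames and rotation invariance, its direction is conditionally uniform in the orthogonal complement of that span. This complement has dimension at least $d_0-n$. By (14) with $\tau=\theta/2$, the second condition in (6) fails with probability at most

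$$\varepsilon_2=2T\exp\big(-(d_0-n)\theta^2/8\big).$$

Each run has at most $K(Q+1)+1$ points. Choose first $d_0$ and then $d$ so that

$$2^{K(2n+B)}\big(K(Q+1)+1\big)(\varepsilon_1+\varepsilon_2)\le\tfrac18.$$

Since $m,K\le n$, both can be taken polynomial in $n$, $B$, $\log Q$ and $\Lambda/D$. With probability at least $7/8$, every point of stage $k$ in *every* reference run is then $k$-safe, for all $k$.

**Step 4: The censored run is a reference run.** Work on this event. Consider the script formed by the subsets, the messages and the sets $I(y_k)$ that occur in the censored run. We show by induction over the queries that the censored run equals the reference run of this script.

Suppose that the two runs agree before some query. They then make the same query. If it is a training query in epoch $k$, its point is $k$-safe, and the answers agree by Lemma 1(a). If it is scan $k$, then $y_k$ is $(k-1)$-safe and only regular samples contribute, so the answers agree by Lemma 1(b).

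Hence the output of the censored run is $K$-safe. By Step 1, the output of the true run is $K$-safe with probability at least $3/4$.

**Step 5: Safe points have large loss.** Let $w$ be $K$-safe and let $t=K+1\in\partial_K$. Since $n\ge N_0\ge(\theta a_s)^{-2}$, orthonormality gives, for every $s$,

$$\Big|\frac1n\sum_i\langle\xi_{i,s},x_s\rangle\Big|\le\frac{\|x_s\|}{\sqrt n}\le\omega_s.$$

By (6), we also have $a_t\langle v_t,x_t\rangle+\omega_t\ge0$. Averaging (3) over $i$ and using (5),

$$\mathcal L(w)\ge\frac1n\sum_i\ell_{i,t}(w)-\frac\gamma{16}\ge-\gamma\Big(T+\frac1{16}\Big)\ge-\frac14.$$

This proves (13). ∎

### A.3 Proof of Theorem 2

Let $w^*$ attain $\mathcal L_D^*$, and let $\Pi$ be the projection onto the ball of radius $D$.

**(a)** Put $N=mK$. Start at $w_1=0$ and set $w_{l+1}=\Pi(w_l-\alpha\nabla f_{i_l}(w_l))$, with $\alpha=D/(G\sqrt N)$. Telescoping $\|w_l-w^*\|^2$ gives

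$$\sum_{l=1}^N\big(f_{i_l}(w_l)-f_{i_l}(w^*)\big)\le\frac{D^2}{2\alpha}+\frac{\alpha NG^2}2=GD\sqrt N.$$

Given the earlier indices, $i_l$ is uniform among the samples not yet used in the current epoch. Its law is thus within total variation $m/n$ of the uniform law on $[n]$. Since $|f_i(w_l)-f_i(w^*)|\le2GD$, the expectation of each summand is within $4GDm/n$ of $\mathbb E\mathcal L(w_l)-\mathcal L_D^*$. Convexity gives the claim for the average iterate.

**(b)** An SRS subset can supply $m$ independent uniform indices. Shuffle the subset. When $j$ distinct indices have been used in the epoch, repeat a uniformly chosen one with probability $j/n$, and otherwise take the next unused one.

Start with $y=z_0=0$. In an epoch with parameter $\beta\le1/2$, scan at $y$. Write $q_j=\beta z_j+(1-\beta)y$, and for $j=0,\dots,m-1$ set

$$g_j=\nabla f_{i_j}(q_j)-\nabla f_{i_j}(y)+\bar g(y),\qquad z_{j+1}=\Pi\Big(z_j-\frac{g_j}{3L\beta}\Big).$$

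The next epoch starts from $y\leftarrow\frac1m\sum_{j=1}^mq_j$ and $z_0\leftarrow z_m$. The output is the final $y$.

Let $\hat g_j$ be $g_j$ with $\nabla\mathcal L(y)$ in place of $\bar g(y)$, and let $e_j=\hat g_j-\nabla\mathcal L(q_j)$. Conditionally on the past, $e_j$ has mean zero. By A1,

$$\mathbb E\|e_j\|^2\le2LH_j,\qquad H_j=\mathcal L(y)-\mathcal L(q_j)-\langle\nabla\mathcal L(q_j),y-q_j\rangle.$$

Write $\zeta_j=z_{j+1}-z_j$ and $d_j=\|z_j-w^*\|^2$. Smoothness, the projection inequality with (1), and Young's inequality give, respectively,

$$\begin{aligned}
\mathcal L(q_{j+1})&\le\mathcal L(q_j)+\beta\langle\hat g_j-e_j,\zeta_j\rangle+\tfrac12L\beta^2\|\zeta_j\|^2,\\
\beta\langle\hat g_j,z_{j+1}-w^*\rangle&\le\tfrac32L\beta^2\big(d_j-d_{j+1}-\|\zeta_j\|^2\big)+2\beta\delta GD,\\
-\beta\langle e_j,\zeta_j\rangle&\le\|e_j\|^2/(4L)+L\beta^2\|\zeta_j\|^2.
\end{aligned}$$

Combine these, take conditional expectations, and use $H_j/2\le(1-\beta)H_j$. By the definition of $q_j$ and convexity,

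$$\mathcal L(q_j)+\beta\langle\nabla\mathcal L(q_j),w^*-z_j\rangle+(1-\beta)H_j\le\beta\mathcal L_D^*+(1-\beta)\mathcal L(y).$$

Let $\Delta_k=\mathbb E\mathcal L(y)-\mathcal L_D^*-2\delta GD$ and $r_k=\mathbb E\|z_0-w^*\|^2\in[0,4D^2]$, both taken after epoch $k$. Averaging over $j$ yields

$$\Delta_k\le(1-\beta_k)\Delta_{k-1}+\frac{3L\beta_k^2}{2m}(r_{k-1}-r_k). \tag{15}$$

Use $\beta_k=1/2$ for the first $K_1=\lceil K/2\rceil$ epochs. Since $\Delta_0\le GD$, this gives $\Delta_{K_1}\le2^{-K_1}GD+3LD^2/m$.

In epoch $K_1+j$, use $\beta=2/(j+3)$ and multiply (15) by $\Gamma_j=(j+2)(j+3)$. We have $\Gamma_j(1-\beta)=\Gamma_{j-1}$, and $\Gamma_j\beta^2$ is increasing in $j$ and at most $4$. Summation by parts gives

$$\Gamma_{K-K_1}\Delta_K\le6\Delta_{K_1}+\frac{24LD^2}m\le6\cdot2^{-K/2}GD+\frac{42LD^2}m.$$

The claim follows from $\Gamma_{K-K_1}\ge\max\{6,K^2/4\}$. ∎

### A.4 Proof of Corollary 1

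We add $\frac\mu2\|w\|^2$ to every loss and $\mu w$ to $\bar g$. These terms are known, so a method for the regularized problem defines a method for the original one. Apply Theorem 1 to the latter with $G=\sigma$, smoothness $L/2$, query radius $\max\{\Lambda,D\}$ and

$$D=\frac{c\,\sigma}{\mu h^2\sqrt{mK}}.$$

For $C'\ge\max\{2,2/c\}$, the right side of (12) equals $\mu D^2$, and the regularized losses are $L$-smooth and $\mu$-strongly convex. The added term is common to all samples, so the gradient variance within any subset remains at most $G^2=\sigma^2$.

The regularizer is nonnegative at $\hat w$ and at most $\mu D^2/2$ on the ball of radius $D$. With probability at least $3/4$, the regularized error is therefore at least

$$\frac{\mu D^2}2=\frac{c^2\sigma^2}{2\mu h^4mK}.\qquad∎$$
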